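# Exact penalty parameters in toll optimization: a classification by origin–destination pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimistic toll-setting problem with nonnegative costs, zero lower bounds on the tolls, at most $n\ge3$ tolled arcs, and $K$ origin–destination pairs of demand at most one. We ask how large a penalty on the lower level duality gap must be in order to be exact, in the worst case over all networks and costs. With one origin or one destination, the threshold is exactly $K+1$; in particular, it is $2$ for a single pair. With two origins and two destinations, it lies between $n-1$ and $54n^2$, and it is at most $6n$ for two pairs. For every other fixed pattern of pairs, it is $2^{\Theta(n)}$. The same bounds hold for the complementarity penalty of Mefo Kue, Raasch and Zemkoho, provided that tolls and flows are bounded and the monetary unit is normalized.

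## 1 Introduction

In a bilevel program whose leader chooses the costs of a linear program, the follower solves $\min_y\{x^\top y\mid Ay\le b\}$. Mefo Kue, Raasch and Zemkoho [11] replace this problem by its Karush–Kuhn–Tucker (KKT) conditions, with multiplier $z$, and move complementarity into the objective through the term
$$\alpha\,\pi(y,z),\qquad \pi(y,z):=\sum_i\min\{z_i,(b-Ay)_i\}.$$
Under a vertex assumption, they prove that this penalization is exact above some finite threshold [11, Proposition 3.1]. They then apply a Newton method with fixed $\alpha$ to toll problems with one and two origin–destination pairs. Their result gives no value for the threshold. This paper shows how far it can be made quantitative for toll problems.

Consider a directed network with costs $c\ge0$ and at most $n$ tolled arcs. A toll vector $T$ vanishes on the other arcs and satisfies $0\le T_a\le U_a$ on the tolled ones, where $U_a\in(0,\infty]$. There are $K$ distinct pairs $(s_k,t_k)$, each joined by a toll-free path. As in [11], the demands are proportions, $0<d_k\le1$. Let $y^k\ge0$ be a unit flow from $s_k$ to $t_k$, and let $\varphi_k(T)$ be the distance from $s_k$ to $t_k$ for the lengths $c+T$. The revenue and the duality gap are
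$$F(T,y):=\sum_k d_k\,T^\top y^k,\qquad \Gamma(T,y):=\sum_k\big[(c+T)^\top y^k-\varphi_k(T)\big]\ge0 .$$
The toll-setting problem [8] is
$$\max_{T,y}\ F(T,y)\quad\text{s.t.}\quad \Gamma(T,y)=0. \tag{B}$$
We first study the penalization
$$\max_{T,y}\ F(T,y)-\alpha\,\Gamma(T,y), \tag{G$_\alpha$}$$
which does not depend on the monetary unit, and return to $\pi$ in Section 6. We call (G$_\alpha$) *exact* if it has the same optimal solutions as (B). Exactness persists when $\alpha$ increases. Let $\bar\alpha$ be the infimum of the exact parameters.

The *pattern* of an instance is the bipartite graph $H$ with the origins on one side, the destinations on the other, and one edge per pair. Let $\beta_H(n)$ be the supremum of $\bar\alpha$ over all instances with pattern $H$ and at most $n$ tolled arcs.

**Theorem 1.1.** *Let $H$ be a pattern with $K$ pairs, and let $n\ge3$.*

1. *If $H$ has one origin or one destination, then $\beta_H(n)=K+1$.*
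2. *If $H$ has exactly two origins and exactly two destinations, then $n-1\le\beta_H(n)\le54n^2$. If moreover $K=2$, then $\beta_H(n)\le6n$.*
3. *In all other cases, $2^{\lfloor n/3\rfloor}\le\beta_H(n)\le32^{Kn}$.*

*The lower bounds are obtained with unit demands. Below them, the unique optimal solution of the constructed instance is not even a local solution of* (G$_\alpha$).

Thus every $\alpha>2$ works for a single pair, whatever the network and its costs, whereas three pairs with two origins can already require an exponential parameter. For the two patterns in case 2 with $K=3$ and $K=4$, we do not determine the order between $n$ and $n^2$.

Duality gap penalties go back at least to Anandalingam and White [1], and they underlie the toll heuristics of Brotcorne, Labbé, Marcotte and Savard [2, 3]. Finite thresholds for related problems are established in [9, 10]. Kalmoun [6] gives sharp parameters in terms of error bound constants, but for strongly monotone lower levels, which excludes (B). For the related big-$M$ constants of linear bilevel programs, verifying correctness is hard [7], while valid constants of polynomial encoding length can be computed [4]. Our bound $32^{Kn}$ is a routine determinant estimate of the latter kind. We know of no earlier version of the other bounds.

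The closest structural result is due to Roch, Savard and Marcotte [12, Theorem 5]. For one pair and a fixed path, they certify the optimal tolls by detours of which at most two overlap. This anticipates the constant $2$, although they do not study penalties. Classifying demand graphs is a familiar theme in multiflow theory, as in Papernov's theorem [13].

Section 2 contains two lemmas on flows. Section 3 reduces exactness to a covering problem, and Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

Paths and cycles are directed and simple, and we identify them with their incidence vectors. The *supply* of an arc vector at a node is its outflow minus its inflow. A *circulation* has zero supplies. We use the following standard facts [13].

- A nonnegative arc vector decomposes into cycles and into paths from nodes of positive supply to nodes of negative supply. The path weights add up to the total positive supply.
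- Incidence matrices of digraphs are totally unimodular.
- Let $b$ be supplies with zero sum. A flow $f\ge r$ with supplies $b$ exists if and only if $r(\mathrm{out}(W))\le b(W)$ for every node set $W$ that no arc enters. Here $\mathrm{out}(W)$ is the set of arcs leaving $W$.

**Lemma 2.1.** *Let $f\ge0$ have integer supplies with total positive supply at most $K$. Suppose that $f\ge\theta r$, where $r\ge0$ is integer and $\theta>K/(K+1)$. Then some flow $f'\ge r$ has the same supplies.*

**Proof:** If no arc enters $W$, then $\theta\,r(\mathrm{out}(W))\le f(\mathrm{out}(W))=b(W)$, and $b(W)\in\{0,\dots,K\}$. Since $\theta\,(b(W)+1)>b(W)$, the integer $r(\mathrm{out}(W))$ is at most $b(W)$. ∎

The next proof uses a dual feasible function, a device from bin packing [5].

**Lemma 2.2.** *Let a digraph have nonnegative integer arc masses $\mu$ and contain a cycle of positive mass. Consider at most $n$ sets $B_i$, each consisting of one or two arcs that lie on no cycle of mass zero, and positive integers $r_i$. Suppose that a circulation $C\ge0$ satisfies*
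$$\mu^\top C\le1,\qquad C(B_i)\ge(1-\sigma)r_i\ \text{ for all } i,$$
*where $0\le\sigma<1/(6n)$. Then there is a circulation $C'$ with $0\le C'\le1$, $\mu^\top C'=1$, and $C'(B_i)\ge r_i$ for all $i$.*

**Proof:** Deleting the cycles of mass zero from a decomposition of a nonnegative circulation changes neither its mass nor its values on the $B_i$. Every remaining cycle has mass at least one, so no arc value then exceeds the total mass. Hence we may assume $C\le1$.

For $\tau\in[\frac12,\frac23)$, define
$$\rho(x):=\begin{cases}0&\text{if } x<1-\tau,\\ 1/2&\text{if } 1-\tau\le x\le\tau,\\ 1&\text{if } x>\tau.\end{cases}$$
For finitely many numbers $x_j\ge0$, we have
$$\sum_jx_j\le1\ \Longrightarrow\ \sum_j\rho(x_j)\le1. \tag{2.1}$$
Indeed, if one number exceeds $\tau$, then all others are below $1-\tau$. Otherwise, at most two numbers reach $1-\tau>\frac13$.

Let $x\ge x'$ be the values of $C$ on $B_i$, with $x'=0$ if $B_i$ has one arc. We want $\rho(x)+\rho(x')\ge r_i$. Since $3(1-\sigma)>2$, we have $r_i\le2$. If $r_i=2$, then $x'\ge1-2\sigma>\frac23$, and every $\tau$ works. If $r_i=1$, the inequality fails only for $\tau\in[x,1-x')$, an interval of length at most $\sigma$. As $n\sigma<\frac16$, some $\tau$ works for all $i$. Fix it, and apply $\rho$ componentwise.

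Now minimize $\mu^\top C''$ over the circulations $C''\ge\rho(C)$. A multiple of $C$ is feasible. By duality and total unimodularity, the minimum equals $\tilde\mu^\top\rho(C)$ for a nonnegative integer vector of the form $\tilde\mu_{(v,v')}=\mu_{(v,v')}+u(v)-u(v')$. Since $C$ is a circulation, $\tilde\mu^\top C=\mu^\top C\le1$. Applying (2.1) with each $C_a$ repeated $\tilde\mu_a$ times shows that the minimum is at most one.

Take a minimizer, delete its cycles of mass zero, and add a multiple of a cycle of positive mass to make the mass exactly one. The result is $C'$. ∎

## 3 Covering reformulation

Let $p=(p_1,\dots,p_K)$ consist of one path per pair. We call $(T,p)$ a *partial optimum* of (G$_\alpha$) if the objective cannot be increased by changing only the tolls or only the flows. A method that alternately optimizes over tolls and paths can stop only at such a point.

Given $(T,p)$, let $S$ be the set of arcs that have a positive toll and lie on some $p_k$. Put $r_a:=|\{k\mid a\in p_k\}|$ for $a\in S$, and $r_a:=0$ otherwise. Let $Q_k$ be the convex hull of the shortest $s_k$–$t_k$ paths for $c+T$, and define
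$$\nu:=\sup\Big\{\theta\ \Big|\ \sum_kf^k\ge\theta r\ \text{ for some } f^k\in Q_k\Big\}. \tag{3.1}$$
The supremum is attained unless $S=\emptyset$, in which case $\nu=\infty$.

**Proposition 3.1.** *Let $\alpha>1$.*

1. *Every partial optimum satisfies $\nu\ge1-1/\alpha$.*
2. *A partial optimum with $\nu\ge1$ satisfies $\Gamma(T,p)=0$.*
3. *If all partial optima have zero gap, then* (G$_\alpha$) *is exact.*

**Proof:** The objective of (G$_\alpha$) equals
$$\sum_k\Big[\alpha\varphi_k(T)-\big(\alpha c+(\alpha-d_k)T\big)^\top y^k\Big]. \tag{3.2}$$
For $y=p$, it is concave in $T$, and the superdifferential of $\varphi_k$ is the projection of $Q_k$ onto the tolled arcs. Optimality of $T$ therefore gives $f^k\in Q_k$ such that, whenever $T_a>0$,
$$\alpha\sum_kf^k_a\ \ge\sum_{k:\,a\in p_k}(\alpha-d_k)\ \ge\ (\alpha-1)r_a .$$
This proves 1.

For 2, choose $f^k\in Q_k$ with $\sum_kf^k\ge r$, and let $\Gamma_k\ge0$ be the gap of $p_k$. Replacing $p_k$ by $f^k$, which has zero gap, does not increase the objective. Hence $(\alpha/d_k)\Gamma_k\le T^\top(p_k-f^k)$. The right-hand sides add up to $T^\top(r-\sum_kf^k)\le0$, so all $\Gamma_k$ vanish.

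For 3, note that for fixed paths, (3.2) is concave, piecewise affine and bounded above, so it attains its maximum. A unit flow is a convex combination of paths plus cycles. A cycle of positive length lowers (3.2), and a cycle of length zero changes neither $F$ nor $\Gamma$. Thus (G$_\alpha$) has optimal solutions. Up to cycles of length zero, each is a convex combination of partial optima with the same $T$. All optimal solutions therefore have zero gap. Since the two objectives agree on the feasible set of (B), exactness follows. ∎

To study $\nu$, we compress the network in the usual way; cf. [12]. As nodes, keep the endpoints of the arcs in $S$ and a new copy of each origin and each destination. Keep the arcs of $S$ with their lengths $c_a+T_a>0$. For every ordered pair of nodes, add an arc whose length is their distance avoiding $S$, if this is finite. Omit the arcs entering origin copies or leaving destination copies. We denote the resulting lengths by $\lambda$.

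Shortest walks in the two networks use the same subsets of $S$. The same holds for shortest paths, because a cycle of length zero avoids $S$. Hence $\nu$ is unchanged. Let $E_k$ be the subgraph formed by the shortest $s_k$–$t_k$ walks of the compressed network. It has at most $2n+2$ nodes, and its cycles avoid $S$. In (3.1), we may therefore let $f^k$ range over all unit $s_k$–$t_k$ flows in $E_k$.

## 4 Upper bounds on the penalty parameter

**Theorem 4.1.** *The inequality $\nu>1-1/\beta$ implies $\nu\ge1$ in each of the following cases:*

1. *there is one origin or one destination, and $\beta=K+1$;*
2. *$K=2$ and $\beta=6n$;*
3. *there are two origins and two destinations, and $\beta=54n^2$;*
4. *the pattern is arbitrary, and $\beta=32^{Kn}$.*

*Consequently, for $\alpha>\beta$, every partial optimum is feasible for* (B), *and* (G$_\alpha$) *is exact.*

**Proof:** The last assertion follows from Proposition 3.1. For the first, suppose that $\nu=1-\delta$ with $0<\delta<1/\beta$. We work in the compressed network and choose $f^k\in Q_k$ attaining $\nu$.

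*Case 1.* Reversing the arcs if necessary, assume that there is one origin $s$. Lemma 2.1, applied to $\sum_kf^k$ in $\bigcup_kE_k$, gives a flow $f'\ge r$ with the same supplies. In this graph, every path from $s$ is shortest and every cycle avoids $S$. Decomposing $f'$ gives $\nu\ge1$, a contradiction.

*Case 2.* Take disjoint copies of $E_1$ and $E_2$, and add the arcs $(t_1,s_2)$ and $(t_2,s_1)$. Give the latter mass one and all other arcs mass zero. The flows $f^1,f^2$, with one unit on each new arc, form a circulation of mass one. A cycle of mass zero lies in one $E_k$ and hence avoids $S$.

Apply Lemma 2.2 with $\sigma=\delta$, taking for each $a\in S$ the set of its copies and the requirement $r_a$. The resulting circulation restricts to unit flows in $E_1$ and $E_2$ whose sum is at least $r$. Again $\nu\ge1$.

*Case 3.* We now write $s_1,s_2$ for the origins and $t_1,t_2$ for the destinations, and index the pair $(s_i,t_j)$ by $ij$. If a pair is missing, add it together with a direct arc of length zero. Its shortest paths avoid $S$ and the other pairs gain no paths, so $\nu$ is unchanged. There are at most $2n+4$ nodes, and $r\le4$.

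By the minimax theorem, there is a vector $w\ge0$, supported on $S$, with
$$w^\top r=1,\qquad \nu=\sum_{ij}\max_{q\in Q_{ij}}w^\top q=\sum_{ij}w^\top f^{ij}. \tag{4.1}$$
Put $\ell:=\lambda-\varepsilon w$, with $\varepsilon>0$ so small that $\ell>0$ on $S$ and that, between any two nodes, the $\ell$-shortest paths are the $\lambda$-shortest paths of largest $w$-weight. Write $\ell(v,v')$, $\lambda(v,v')$ and $w(v,v')$ for the lengths and weight of these paths, and abbreviate $w_{ij}:=w(s_i,t_j)$, and likewise for $\ell$ and $\lambda$.

From now on, $E_{ij}$ is formed by the $\ell$-shortest $s_i$–$t_j$ walks. By (4.1), it carries $f^{ij}$. We will construct a flow whose $w$-weight is both equal to $\nu$ and at least one.

*Case 3a: $E_{12}$ meets $E_{21}$, and $E_{11}$ meets $E_{22}$.* Exchanging the ends of two shortest walks at a common node gives $\lambda_{11}+\lambda_{22}\le\lambda_{12}+\lambda_{21}$, and also the reverse inequality. Put $h:=\lambda_{11}-\lambda_{21}=\lambda_{12}-\lambda_{22}$ and
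$$u(v):=\min\{\lambda(s_1,v),\ \lambda(s_2,v)+h\}.$$
For $v\in E_{1j}$, we have
$$\lambda(s_2,v)+h\ge\lambda_{2j}-\lambda(v,t_j)+h=\lambda(s_1,v).$$
Thus $u=\lambda(s_1,\cdot)$ on $E_{1j}$, and similarly $u=\lambda(s_2,\cdot)+h$ on $E_{2j}$. Hence $\lambda$ is a difference of node potentials on $E:=\bigcup_{ij} E_{ij}$. The same argument applies to $\ell$, so $w=(\lambda-\ell)/\varepsilon$ is also such a difference.

The $w$-weight of a flow in $E$ therefore depends only on its supplies. Since $\nu>4/5$, Lemma 2.1 gives a flow $f'\ge r$ in $E$ with the supplies of $\sum_{ij} f^{ij}$. Then $\nu=w^\top f'\ge w^\top r=1$, a contradiction.

*Case 3b: otherwise.* After exchanging $t_1$ and $t_2$ if necessary, $L:=E_{12}$ and $R:=E_{21}$ have no common node. Concatenating shortest walks gives two facts:

- An arc of $E_{11}$ belongs to $L$ if its head does, and to $R$ if its tail does.
- An arc of $E_{22}$ belongs to $R$ if its head does, and to $L$ if its tail does.

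Form a digraph $D$ from $L\cup R$ by adding a copy of the remaining nodes and arcs of $E_{11}$, and a separate copy of those of $E_{22}$. Let $M_1$ and $M_2$ be the two sets of new nodes. Give mass $\mu_a=1$ to the arcs entering $L$, and mass zero to all others. By the two facts, an arc of mass zero either stays in its class or moves forward in the order $L,M_1,R,M_2$.

Let $f$ be the sum of the four flows $f^{ij}$, regarded in $D$. Each path of $f^{22}$ enters $L$ once, and the other three flows never enter it. Hence $\mu^\top f=1$.

Put $u:=w(s_1,\cdot)$ on $L\cup M_1$, and $u:=w(s_2,\cdot)+w_{11}-w_{21}$ on $R\cup M_2$. The difference $w(s_1,v)-w(s_2,v)$ equals $w_{11}-w_{21}$ for $v\in R\cap E_{11}$, and it equals $w_{12}-w_{22}$ for $v\in L\cap E_{22}$. Therefore every arc $a=(v,v')$ of $D$ satisfies
$$w_a=u(v')-u(v)+(w_{11}+w_{22}-w_{12}-w_{21})\,\mu_a. \tag{4.2}$$
In particular, every flow in $D$ with the same supplies and mass as $f$ has $w$-weight $\nu$.

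Consider the nonnegative integer flows $g$ that send two units from $s_1$ to $t_2$ within $L$ and two units from $s_2$ to $t_1$ within $R$. They have the same supplies as $f$ and mass zero. Choose one that maximizes $\sum_{a\in L\cup R}\min\{g_a,r_a\}$. Call an arc of $L\cup R$ *deficient* if $g_a<r_a$. Obtain $D'$ from $D$ by adding a reverse arc of mass zero for every arc with $g_a>r_a$.

A cycle of mass zero in $D'$ stays in one class. In $M_1$ or $M_2$, it has length zero and avoids the copies of $S$. In $L$ or $R$, it contains no deficient arc, since otherwise sending one unit around it would improve $g$.

The vector $f-g$ is a signed circulation of mass one. Define $C^+\ge0$ on $D'$ by keeping its positive entries and moving its negative entries to the reverse arcs, where these exist. The other negative entries are discarded. They occur only on arcs of $S$ with $g_a\le r_a$, where $g_a-f_a\le\delta r_a\le4\delta$. Thus $C^+$ has total positive supply at most $\eta:=4n\delta$.

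Delete the paths from a decomposition of $C^+$. A path enters $L$ at most $2n+4$ times, so the remaining circulation $C\ge0$ satisfies
$$C_a\ge C^+_a-\eta\ \text{ for all } a,\qquad 0<1-(2n+4)\eta\le\mu^\top C\le1 .$$
In particular, $D'$ has a cycle of positive mass.

Put $\sigma:=(8n+1)\delta<1/(6n)$. A deficient arc satisfies
$$C_a\ge r_a-g_a-4\delta-\eta\ge(1-\sigma)(r_a-g_a).$$
An arc $a\in S$ outside $L\cup R$ has one or two copies, on which $C$ adds up to at least $(1-\delta)r_a-2\eta\ge(1-\sigma)r_a$. Apply Lemma 2.2 to these at most $n$ sets, with requirements $r_a-g_a$ and $r_a$, respectively. Let $f':=g+C'$, counting reverse arcs negatively.

Since $C'\le1$, an arc with $g_a>r_a$ still has $f'_a\ge r_a$. On the other arcs, $f'$ is at least $g$, and the requirements just stated are met. Hence the copies of each $a\in S$ carry at least $r_a$ in total, and $w^\top f'\ge1$. But $f'$ has the same supplies and mass as $f$, so (4.2) gives $w^\top f'=\nu$. This is a contradiction.

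*Case 4.* Write (3.1) as a linear program in equality form, with flows in the $E_k$, slack variables, and $\theta\ge0$. It has integer data and at most $K(2n+2)+n\le5Kn$ rows. The column of $\theta$ has norm at most $K\sqrt n$, and every other column has norm at most $\sqrt3$. By Cramer's rule and Hadamard's inequality, $\nu$ is a fraction with denominator at most $K\sqrt n\,3^{5Kn/2}\le32^{Kn}$. This contradicts $0<\delta<32^{-Kn}$. ∎

**Remark 4.2.** Consider one pair with unit demand and no upper bounds on the tolls. Letting $\alpha\downarrow2$ and maximizing (3.2) over $y$ shows that the optimal revenue equals
$$2\max_{T\ge0}\big[\varphi_1(2T)-\varphi_1(T)\big].$$
At $\alpha=1$, the value of (G$_\alpha$) is the toll-free distance minus $\varphi_1(0)$. This is the classical bound of [8], which can exceed the optimal revenue by a factor of order $\log n$ [12]. That whole gap closes between $\alpha=1$ and $\alpha=2$.

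## 5 Lower bounds on the penalty parameter

The next lemma lets us design the examples for fixed paths.

**Lemma 5.1.** *Consider a network with nonnegative integer costs, no cycle of cost zero, unit demands and no upper bounds on the tolls. Toll-free paths are not required. Suppose that paths $p$, tolls $T^*$ that are at least one on every tolled arc, and a toll direction $x$ satisfy:*

- *(a) $p_k$ is the only shortest path of pair $k$ for the lengths $c$;*
- *(b) $T^*$ is the only maximizer of $F(T,p)$ subject to $T\ge0$ and $\Gamma(T,p)=0$;*
- *(c) $\Gamma(T^*+\varepsilon x,p)=\varepsilon$ for all small $\varepsilon\ge0$.*

*Parallel to each tolled arc $a$, add a toll-free arc of cost $c_a+T_a^*+1/(2Kn)$. In the new instance, (c) still holds, and $(T^*,p)$ is the only optimal solution of* (B). *It is not a local solution of* (G$_\alpha$) *for any $\alpha<\gamma:=\sum_kx^\top p_k$.*

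**Proof:** Near $T^*$, each new arc is longer than its parallel tolled arc, so (c) persists. Replacing the tolled arcs of $p_k$ by the new arcs gives a toll-free path. Hence, for every $T$,
$$\varphi_k(T)\le(c+T^*)^\top p_k+\frac1{2K}.$$
By (a), every other path $q$ of pair $k$ in the new network has $c^\top q\ge c^\top p_k+1$. A shortest path $q$ pays the toll $\varphi_k(T)-c^\top q$. Thus any choice of shortest paths other than $p$ yields revenue at most $F(T^*,p)-\frac12$.

Feasible flows are convex combinations of shortest paths, so (b) gives optimality and uniqueness. Finally, moving from $T^*$ to $T^*+\varepsilon x$ raises the objective of (G$_\alpha$) by $(\gamma-\alpha)\varepsilon$. ∎

**Example 5.2 (one origin).** Take the path $p_1=(s,u,v,t)$ with zero costs and with tolls on $(s,u)$ and $(v,t)$. Add toll-free arcs $(s,v)$ and $(u,t)$ of cost one. The first pair is $(s,t)$. The other $K-1$ pairs also start at $s$, and their destinations are attached to $u$ by toll-free arcs of cost zero.

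The gap vanishes exactly when both tolls are at most one. If both equal $1+\varepsilon$, it is $\varepsilon$, because no path avoids both tolled arcs. Lemma 5.1 applies with $T^*=x=(1,1)$ and $\gamma=K+1$.

**Example 5.3 (two origins, three destinations).** For $j=1,\dots,m$, take nodes $u_j,v_j,w_j$ and tolled arcs $A_j,B_j,C_j$ of cost zero, each with its own two endpoints. Place them on a line, with both endpoints of a tolled arc at the same position:

| $C_j$ | $w_j$ | $A_j$ | $B_j$ | $u_j$ | $v_j$ |
|---|---|---|---|---|---|
| $6j$ | $6j+1$ | $6j+2$ | $6j+3$ | $6j+4$ | $6j+5$ |

Add a node $w_0$ at position $1$ and a node $s=u_0=v_0$ at position $4$. Each arrow in the next table is a toll-free arc. It enters a tolled arc at its tail and leaves it at its head. Its cost is a large integer $M$ times the distance between its endpoints. The surcharge of a route is added to the cost of its first arrow.

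| Route | Direction | Surcharge |
|---|---|---|
| $u_{j-1}\to A_j\to u_j$ | right | $0$ |
| $v_{j-1}\to B_j\to v_j$ | right | $0$ |
| $w_j\to C_j\to w_{j-1}$ | left | $0$ |
| $u_{j-1}\to C_j\to u_j$ | right | $1$ |
| $u_j\to v_j$ | right | $j$ |
| $w_{j+1}\to B_j\to A_j\to w_j$, for $j<m$ | left | $1$ |
| $w_1\to w_0$ | left | $1$ |

The pairs are $(s,u_m)$, $(s,v_m)$ and $(w_m,w_0)$. Their paths $p_1,p_2,p_3$ are formed by the first three rows, respectively. Put
$$T^*(C_j):=5\cdot2^{j-1}-4,\qquad T^*(A_j):=T^*(C_j)+1,\qquad T^*(B_j):=T^*(C_j)+2,$$
and choose $M>\sum_a(T^*_a+1)$, where the sum runs over the tolled arcs.

A path of pair $k$ that moves in both directions costs at least $2M$ more than $p_k$. It is therefore longer than $p_k$ whenever $0\le T\le T^*+1$. Each tolled arc has at most one entering and one leaving arrow in each direction, so the remaining paths are concatenations of routes from the table.

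Comparing these paths with $p_1,p_2,p_3$, we see that $\Gamma(T,p)=0$ implies
$$\begin{aligned}T(A_j)&\le T(C_j)+1, &\qquad \sum_{i\le j}T(B_i)&\le\sum_{i\le j}T(A_i)+j,\\ T(C_{j+1})&\le T(A_j)+T(B_j)+1\quad(j<m), & T(C_1)&\le1.\end{aligned}\tag{5.1}$$
The converse holds for $0\le T\le T^*+1$. Condition (a) holds because every alternative route has a positive surcharge.

The vector $T^*$ satisfies all of (5.1) with equality. Let $T$ satisfy (5.1), and put $\Delta:=T-T^*$. Then $\Delta(C_1)\le0$, $\Delta(A_j)\le\Delta(C_j)$, and $\Delta(C_{j+1})\le\Delta(C_j)+\Delta(B_j)$. Summing gives
$$\Delta(C_{j+1})\le\sum_{i\le j}\Delta(B_i)\le\sum_{i\le j}\Delta(A_i)\le\sum_{i\le j}\Delta(C_i), \tag{5.2}$$
where the first inequality is omitted for $j=m$. By induction, all $\Delta(C_j)$, all $\Delta(A_j)$, and all partial sums of the $\Delta(B_i)$ are nonpositive. Hence $F(T,p)\le F(T^*,p)$. Equality forces $\Delta(A_j)=\Delta(C_j)=0$ for all $j$ and $\sum_{i\le m}\Delta(B_i)=0$. Then (5.2) gives $\Delta=0$, which proves (b).

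Finally, put $x(A_j)=x(B_j)=x(C_j):=2^{j-1}$. The vector $T^*+\varepsilon x$ satisfies (5.1) with equality, except that its toll on $C_1$ is $1+\varepsilon$. For small $\varepsilon$, the first two pairs have gap zero and the third has gap $\varepsilon$. This proves (c), with $\gamma=3(2^m-1)$ and $3m$ tolled arcs.

**Example 5.4 (two pairs).** In Example 5.3, delete the second pair, the nodes $v_1,\dots,v_m$ and the arcs $B_j$. Replace the sixth route by $w_{j+1}\to A_j\to w_j$. System (5.1) becomes
$$T(C_1)\le1,\qquad T(A_j)\le T(C_j)+1,\qquad T(C_{j+1})\le T(A_j)+1 .$$
Its componentwise largest solution is $T^*(C_j)=2j-1$, $T^*(A_j)=2j$. Raising all these tolls by $\varepsilon$ violates only the first inequality. Lemma 5.1 applies with $\gamma=2m$ and $2m$ tolled arcs.

**Proof of Theorem 1.1:** The upper bounds are given by Theorem 4.1, and Example 5.2 settles case 1.

In cases 2 and 3, the bipartite graph $H$ is not a star, so it contains two disjoint edges. They form the pattern of Example 5.4. In case 3, there is also an edge incident to a fifth vertex. The three edges then form the pattern of Example 5.3, its reversal, or three disjoint edges. The second possibility is realized by reversing all arcs. The third is realized by attaching two separate origins to $s$ with toll-free arcs of cost zero.

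It remains to extend the instance given by Lemma 5.1 from this subpattern to $H$. Attach new terminals by toll-free arcs of cost zero, so that no arc enters an origin or leaves a destination. Create the missing terminals, and join each additional pair by a direct toll-free arc of cost zero. The original pairs gain no paths. For every $T$, each additional pair has its direct arc as its only shortest path. The conclusions of Lemma 5.1 therefore persist.

Taking $m=\lfloor n/2\rfloor$ in case 2 and $m=\lfloor n/3\rfloor$ in case 3 gives the lower bounds. ∎

## 6 Application to the complementarity penalty

Problem (B) has the form studied in [11] if each flow $y^k$ is given the cost vector $x^k=c+T$. The lower level multipliers are node potentials $u^k$ and reduced costs
$$z^k_a=c_a+T_a+u^k(v)-u^k(v')\ge0,\qquad a=(v,v').$$
We have $y^\top z\ge\Gamma(T,y)$, with equality for optimal potentials. The KKT reformulation maximizes $F$ subject to $y^\top z=0$. The conservation constraints have zero slack, so the penalized problem of [11] becomes
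$$\max_{T,y,u}\ F(T,y)-\alpha\pi(y,z),\qquad \pi(y,z)=\sum_{k,a}\min\{y^k_a,z^k_a\}. \tag{P$_\alpha$}$$

Some boundedness is necessary here. Suppose that $U_a=\infty$ for a tolled arc on a path of some pair. Route that pair along the path, take $u=0$, and let $T_a\to\infty$. Then $\pi$ stays bounded, so (P$_\alpha$) is unbounded for every $\alpha$.

**Proposition 6.1.**

1. *In the instances of Section 5, no optimal solution of the KKT reformulation is a local solution of* (P$_\alpha$) *when $\alpha<\gamma$. This remains true with bounds $U_a>T_a^*$ and $y\le1$, and after a change of monetary unit.*
2. *Suppose that all $U_a$ are finite, and add $y\le1$ to both single-level problems. If $\alpha>\max\{\bar\alpha,\ K\sum_aU_a\}$, then* (P$_\alpha$) *and the KKT reformulation have the same optimal solutions.*

**Proof:** For 1, an optimal solution has the form $(T^*,p,u)$ with $p^\top z=0$. Let $u'$ be optimal potentials for $T^*+\varepsilon x$, where $\varepsilon>0$ is small. Along the segment to $(T^*+\varepsilon x,p,u')$, the revenue increases linearly by $\gamma\varepsilon$, and $p^\top z$ increases linearly from $0$ to $\varepsilon$. Since $p$ is a 0–1 vector, $\pi(p,z)\le p^\top z$. Every other point of the segment therefore has a larger objective value. The stated modifications do not affect this argument.

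For 2, let $F^*\ge0$ be the optimal revenue, and choose $\alpha'\in(\bar\alpha,\alpha)$. First let $y$ be a 0–1 flow. If $z^k_a\ge1$ somewhere on its support, then
$$F-\alpha\pi\le K\sum_aU_a-\alpha<0\le F^* .$$
Otherwise $\pi=y^\top z\ge\Gamma$, and exactness of (G$_{\alpha'}$) gives
$$F-\alpha\pi\le F^*-(\alpha-\alpha')\,y^\top z .$$
By total unimodularity, every feasible $y\le1$ is a convex combination of 0–1 flows. For fixed $(T,u)$, the objective is convex in $y$. It is therefore at most $F^*$, with equality only if $y^\top z=0$. The value $F^*$ is attained by an optimal solution of (B) consisting of paths, together with optimal potentials. ∎

Multiplying $c$ and $U$ by the same positive number does not change $\bar\alpha$. For bounded tolls, we may thus choose the monetary unit so that $K\sum_aU_a\le1$. By Proposition 6.1, the worst-case threshold of (P$_\alpha$) over these normalized instances, with $y\le1$, satisfies every bound in Theorem 1.1. The upper bounds for (P$_\alpha$) concern its global solutions. We do not claim that every zero of the Newton system in [11] is feasible.
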